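# Maximum-Entropy Switch: Allocating Probabilities Determine Temporal Privacy up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal local differential privacy (TLDP) protects a time series by reordering its values. Ye et al. compute the privacy budget of their switch mechanisms from the *allocating probabilities*, the marginal distributions of the released timestamps. Their formula treats two values as if they moved independently. In a permutation they do not, and a mechanism whose nominal budget is zero can have no privacy at all. In this paper we ask how nearly the formula can be met by *some* mechanism with exactly the prescribed probabilities. We prove that the maximum-entropy mechanism, *EntSwitch*, always has between $1/2$ and $3/2$ times the nominal budget, for every series length and window length $k$. No mechanism goes below $1/2$, and $3/2$ is sharp for EntSwitch. For a fixed budget, the error of the formula falls to $O(1/k)$. Moreover, if any mechanism with the same probabilities satisfies $(\epsilon,\delta)$-TLDP, then EntSwitch satisfies $(3\epsilon,6\delta)$-TLDP. Up to these constants, optimal reordering for any misalignment cost therefore reduces to a linear program of polynomial size.

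## I. Introduction

Readings from meters and medical devices often must be reported exactly, although the times at which they occurred are sensitive. TLDP [1] addresses such data by requiring that an exchange of two values within a window of length $k$ be hard to detect. Ye et al. [2] designed two mechanisms for this model, RanSwitch and StaSwitch. Both only switch values with one another, so the released series is a permutation of the original.

The analysis in [2] is built on the probability $P_{ia}$ that the value at timestamp $i$ is released at timestamp $a$. These allocating probabilities determine the expected misalignment cost. They are also used to derive the privacy budget, by a formula which for $\delta=0$ reads

$$\hat\epsilon(P)=\max_{0<|i-j|<k}\ \max_{a,b}\ \ln\frac{P_{ia}P_{jb}}{P_{ja}P_{ib}}. \tag{1}$$

We call this the **nominal budget**. It would be the true budget if the values were allocated independently. The following example shows what can happen when they are not.

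**Example: Random Rotation.** A meter rotates its $n\ge3$ distinct readings by a uniformly random offset. Every $P_{ia}$ equals $1/n$, so the nominal budget is $0$. Yet the cyclic order survives, and any exchange of two readings is detected with certainty. A uniform shuffle has the same allocating probabilities, and its true budget is $0$.

So (1) is not a valid bound for an arbitrary mechanism. It may still be a valid design target. *Given allocating probabilities, is there always a mechanism that has exactly these probabilities and about the privacy they suggest?* There are two obstacles.

- The Birkhoff–von Neumann theorem realizes any doubly stochastic matrix by a random permutation, but the usual construction uses at most $n^2$ permutations. A mechanism with $\delta=0$ must use all $n!$.
- The windows overlap. A single distribution must protect all pairs at once, and correlations might accumulate along the series.

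We show that both obstacles together cost only a constant factor. Our contributions are as follows.

- We prove a private version of the Birkhoff–von Neumann theorem. The maximum-entropy realization has budget at most $\frac32\hat\epsilon(P)$ (Theorem 1). It is also within $(3\epsilon,6\delta)$ of every other realization (Theorem 2). The constants $\frac32$ and $3$ are sharp for it (Theorem 3).
- We show that for long windows the nominal guarantee is asymptotically correct for this mechanism, uniformly in the series length (Theorems 4 and 5). In the worst case no mechanism does asymptotically better (Proposition 1).
- We obtain a polynomial-time, near-optimal mechanism for every misalignment cost, and an online implementation by stateful switches (Corollaries 1 and 2).

Section II gives the definitions. Section III presents EntSwitch and its privacy analysis, and Section IV treats long windows. Section V covers utility and implementation. Section VI reviews related work and Section VII concludes.

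## II. Problem Definition and Preliminaries

### A. Problem Definition

A time series is a sequence $S_1,\dots,S_n$, where $n\ge k\ge2$. Infinite series are treated in Section V. A mechanism draws a permutation $\pi$ from a distribution $\mu$ that does not depend on the values, and releases $R_{\pi(i)}=S_i$. Its **allocating matrix** $P_{ia}=\Pr[\pi(i)=a]$ is doubly stochastic, and we say that $\mu$ **realizes** $P$. Row $i$ of $P$ is written $P_i$. In the notation of [2], $P_{ia}=\mathcal P_{a-i}$.

### B. True and Nominal Privacy

For distributions $u,v$ on a finite set, let $H_\epsilon(u,v)=\sum_z(u_z-e^\epsilon v_z)_+$. We call $u$ and $v$ **$(\epsilon,\delta)$-close** if $H_\epsilon(u,v)\le\delta$ and $H_\epsilon(v,u)\le\delta$. Equivalently, $u(E)\le e^\epsilon v(E)+\delta$ for every event $E$, and the same holds with $u,v$ exchanged.

A pair $i,j$ is **protected** if $0<|i-j|<k$. Exchanging $S_i$ and $S_j$ amounts to replacing $\mu$ by $\mu^{ij}(\pi)=\mu(\pi\circ(i\,j))$.

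**Definition 1 (TLDP).** A mechanism $\mu$ satisfies $(\epsilon,\delta)$-TLDP if $\mu$ and $\mu^{ij}$ are $(\epsilon,\delta)$-close for every protected pair.

The definition in [2] imposes the inequality on single outputs only. The event version used here implies it, and the two agree when $\delta=0$.

**Definition 2 (Nominal Privacy).** A matrix $P$ is nominally $(\epsilon,\delta)$-private if the product distributions $P_i\otimes P_j$ and $P_j\otimes P_i$ are $(\epsilon,\delta)$-close for every protected pair.

For positive vectors, let
$$d(u,v)=\ln\max_{a,b}\frac{u_av_b}{v_au_b}$$
be Hilbert's projective distance. Then $\hat\epsilon(P)$ is the largest $d(P_i,P_j)$ over protected pairs. It is finite only if $P$ is positive, because adjacent rows must then have equal supports.

The **budget** of a mechanism is the least $\epsilon$ for which it satisfies $(\epsilon,0)$-TLDP. Let $\epsilon^*(P)$ be the least budget of any realization of $P$.

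**Lemma 1.** *Suppose that $P$ has an $(\epsilon,\delta)$-TLDP realization, or that $P$ is nominally $(\epsilon,\delta)$-private. Then $P_i$ and $P_j$ are $(\epsilon,\delta)$-close for every protected pair. In particular, $\hat\epsilon(P)\le2\epsilon^*(P)$.*

*Proof.* Apply Definition 1 to events about $\pi(i)$, or Definition 2 to events about the first coordinate. For the last claim, the ratio in (1) is a product of two ratios that are each at most $e^{\epsilon^*(P)}$. ∎

### C. Alexandrov's Inequality

Fix a positive square matrix and two of its rows. Let $Q(u,v)$ be the permanent after these rows are replaced by $u$ and $v$. This is a symmetric bilinear form, and $Q(e_a,e_a)=0$ for each unit vector $e_a$. Alexandrov's inequality for permanents (see [3]) states that

$$Q(z,v)^2\ge Q(z,z)\,Q(v,v)\qquad\text{for every positive } z \text{ and every real } v. \tag{2}$$

## III. EntSwitch: A Mechanism with Maximum Entropy

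### A. Perturbation Protocol

Given a doubly stochastic $P$, EntSwitch is the realization of largest Shannon entropy. It has the form

$$\mu(\pi)=\frac{1}{\operatorname{per}W}\prod_lW_{l,\pi(l)} \tag{3}$$

for a nonnegative matrix $W$ with the same support as $P$.

This is standard (see [4]), and we recall the reason. Subtract from $P$ a small multiple of every permutation matrix inside its support, and decompose the remainder by the Birkhoff–von Neumann theorem. The result is a realization that uses all these permutations. Since entropy has infinite slope at zero, the maximizer uses them all too, and Lagrange multipliers give (3). Conversely, by Gibbs' inequality, every distribution (3) is EntSwitch for its own allocating matrix.

**Algorithm 1: Perturbation protocol of EntSwitch**

*Input:* series $S$ and weights $W$. *Output:* released series $R$.

1. Let $U=\{1,\dots,n\}$ be the set of unreleased indices.
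2. For each timestamp $a=1,\dots,n$:
   - Draw $i\in U$ with probability proportional to $W_{ia}\operatorname{per}W[U\setminus\{i\},\{a+1,\dots,n\}]$.
   - Switch the original value $S_i$ with the value now at timestamp $a$.
   - Release $R_a=S_i$ and remove $i$ from $U$.

The probabilities telescope to (3). Let $\epsilon_E(P)$ denote the budget of EntSwitch. For positive $P$, (3) shows that $\epsilon_E(P)$ is the largest $d(W_i,W_j)$ over protected pairs. The task is thus to bound the weights $W$, for which we have no formula, in terms of $P$.

### B. Weights and Allocating Probabilities

Let $W$ be positive and fix $i\ne j$. Write $x=W_i$, $y=W_j$, $p=P_i$ and $q=P_j$, and let $Q$ be the form obtained by replacing rows $i,j$ of $W$. Define $\Delta\ge0$ and $r_a>0$ by

$$\cosh\Delta=\frac{Q(x,y)}{\sqrt{Q(x,x)Q(y,y)}},\qquad r_a=\frac{Q(e_a,x)}{Q(e_a,y)}.$$

The first fraction is at least $1$ by (2). Scaling a row or column of $W$ changes none of $\mu$, $\Delta$ and $r_a/r_b$.

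**Lemma 2.** *Scale $x,y$ so that $Q(x,x)=Q(y,y)=1$. Then:*

*(a) $x_a/y_a=r_ap_a/q_a$ and $e^{-\Delta}\le r_a\le e^\Delta$ for all $a$;*

*(b) $\sum_ap_ar_a=\sum_aq_a/r_a=\operatorname{sech}\Delta$;*

*(c) $\Pr[\pi(i)=a,\pi(j)=b]\le(1+e^{2\Delta})p_aq_b$ for all $a,b$.*

*Proof.* We have $\operatorname{per}W=\cosh\Delta$, so
$$p_a=x_aQ(e_a,y)\operatorname{sech}\Delta,\qquad q_a=y_aQ(e_a,x)\operatorname{sech}\Delta.$$
This gives the identity in (a). It also gives (b), by bilinearity.

For positive $z$, put $r=Q(z,x)/Q(z,y)$ and $v=x-ry$. Then $Q(z,v)=0$, so (2) gives
$$0\ge Q(v,v)=1-2r\cosh\Delta+r^2=(r-e^\Delta)(r-e^{-\Delta}).$$
Letting $z\to e_a$ completes (a).

For (c), apply (2) with $z=y$ and $v=e_a/Q(e_a,y)+e_b/Q(e_b,y)$. Together with (a), this gives
$$Q(e_a,e_b)\le2Q(e_a,y)Q(e_b,y)\le2e^\Delta Q(e_a,y)Q(e_b,x).$$
The joint probability equals $x_ay_bQ(e_a,e_b)\operatorname{sech}\Delta$, which is therefore at most $2e^\Delta\cosh\Delta\cdot p_aq_b$. ∎

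By (a), for every $\pi$ with $\pi(i)=a$ and $\pi(j)=b$,

$$\frac{\mu(\pi)}{\mu^{ij}(\pi)}=\frac{x_ay_b}{y_ax_b}=\frac{p_aq_b}{q_ap_b}\cdot\frac{r_a}{r_b},\qquad\left|\ln\frac{r_a}{r_b}\right|\le2\Delta. \tag{4}$$

The first factor on the right is the ratio in (1). So the single number $\Delta$ bounds the error of the nominal calculation at every output.

### C. Privacy Analysis

**Theorem 1.** *For every positive doubly stochastic $P$ and all $i\ne j$,*
$$\tfrac12d(P_i,P_j)\le d(W_i,W_j)\le\tfrac32d(P_i,P_j).$$
*Consequently, $\frac12\hat\epsilon(P)\le\epsilon^*(P)\le\epsilon_E(P)\le\frac32\hat\epsilon(P)$.*

*Proof.* Let $B=\sum_a\sqrt{p_aq_a}$. By Lemma 2(b) and the inequality of arithmetic and geometric means,
$$\operatorname{sech}\Delta=\tfrac12\sum_a(p_ar_a+q_a/r_a)\ge B.$$
Let $\alpha$ and $\beta$ be the least and largest of the numbers $s_a=\sqrt{p_a/q_a}$, so that $d(p,q)=2\ln(\beta/\alpha)$. Expanding $\sum_aq_a(s_a-\alpha)(\beta-s_a)\ge0$ gives
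$$(\alpha+\beta)B\ge1+\alpha\beta\ge2\sqrt{\alpha\beta}.$$
Hence $B\ge\operatorname{sech}(d(p,q)/4)$, and so $\Delta\le d(p,q)/4$. By (4),
$$|d(x,y)-d(p,q)|\le2\Delta\le\tfrac12d(p,q).$$
The last assertion follows by maximizing over protected pairs and using Lemma 1. ∎

Mechanisms with bounded displacement have zero entries and need $\delta>0$. Lemma 3 bounds $\Delta$ in the presence of $\delta$, and Theorem 2 follows from it.

**Lemma 3.** *If $W$ is positive and $p,q$ are $(\epsilon,\delta)$-close with $\delta<1$, then $e^\Delta\le e^{\epsilon/2}\frac{1+\delta}{1-\delta}$.*

*Proof.* Put $h=\epsilon/2$. We may assume $\Delta>h$. Let $p'_a=\min(p_a,e^\epsilon q_a)$ and $q'_a=\min(q_a,e^\epsilon p_a)$. Their ratio lies in $[e^{-\epsilon},e^\epsilon]$, so
$$p'_ar_a+q'_a/r_a\ge2\sqrt{p'_aq'_a}\ge(p'_a+q'_a)\operatorname{sech}h.$$
The remainders $p-p'$ and $q-q'$ have total mass at most $2\delta$. In the sums of Lemma 2(b), each unit of this mass contributes at least $e^{-\Delta}$, which is less than $\operatorname{sech}h$. Therefore
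$$\operatorname{sech}\Delta\ge(1-\delta)\operatorname{sech}h+\delta e^{-\Delta}.$$
Multiplying by $2\cosh\Delta\cosh h$ and rearranging gives
$$(1-\delta)(e^\Delta-e^h)(1-e^{-\Delta-h})\le\delta(1-e^{-2\Delta})\cosh h.$$
Since $1-e^{-2\Delta}\le2(1-e^{-\Delta-h})$, we obtain $(1-\delta)(e^\Delta-e^h)\le2\delta e^h$. This is the claim. ∎

**Theorem 2.** *Let $P$ be doubly stochastic and let $\mu$ be EntSwitch for $P$. If $P_i,P_j$ are $(\epsilon,\delta)$-close, then $\mu,\mu^{ij}$ are $(3\epsilon,6\delta)$-close. Hence, if any realization of $P$ satisfies $(\epsilon,\delta)$-TLDP, then EntSwitch satisfies $(3\epsilon,6\delta)$-TLDP.*

*Proof.* The distribution (3), its allocating matrix and $H_\epsilon$ are continuous in $W$ wherever $\operatorname{per}W>0$. We may therefore assume that $W$ is positive, and also that $\delta<1$. With $a=\pi(i)$ and $b=\pi(j)$, (4) gives
$$H_{3\epsilon}(\mu,\mu^{ij})\le\mathbb E\left(1-\frac{e^\epsilon q_a}{p_a}\cdot\frac{e^\epsilon p_b}{q_b}\cdot e^{\epsilon-2\Delta}\right)_+.$$
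For nonnegative $u,v,w$ we have $(1-uvw)_+\le(1-u)_++(1-v)_++(1-w)_+$. The first two terms have expectations $H_\epsilon(p,q)$ and $H_\epsilon(q,p)$, each at most $\delta$. By Lemma 3, the third is at most $1-\left(\frac{1-\delta}{1+\delta}\right)^2\le4\delta$.

Finally, $H_{3\epsilon}(\mu^{ij},\mu)=H_{3\epsilon}(\mu,\mu^{ij})$ by the substitution $\pi\mapsto\pi\circ(i\,j)$. The last assertion follows from Lemma 1. ∎

EntSwitch depends only on $P$, so Theorem 2 holds at all privacy levels at once. Both theorems are proved pair by pair. They therefore also apply to personalized windows, or to any other family of protected pairs.

### D. Tightness

**Theorem 3.** *For every $k\ge2$ there are matrices $P$ of order $4(k-1)$, indexed by $\rho\to\infty$, with*
$$\epsilon^*(P)=2\ln\rho+O(1),\qquad\hat\epsilon(P)=4\ln\rho+O(1),\qquad\epsilon_E(P)=6\ln\rho+O(1).$$

*Proof.* Divide the timestamps into four consecutive blocks of length $k-1$. A protected pair lies in one block or in two adjacent blocks. Consider
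$$F=\begin{pmatrix}0&1&0&5\\1&0&1&4\\4&1&0&1\\5&0&1&0\end{pmatrix},\qquad G=\begin{pmatrix}0&2&2&6\\2&0&2&4\\4&2&0&2\\6&2&2&0\end{pmatrix}.$$
For $i$ in block $s$ and $a$ in block $t$, set $W_{ia}=\rho^{-F_{st}}$. Let $P$ be the allocating matrix of (3).

Regard $F$ as arc lengths on four vertices. One checks that $G_{st}$ equals $F_{st}$ plus the length of a shortest path from $t$ to $s$. If $\pi(i)=a$, the cycle of $\pi$ through $i$ projects to a closed walk that starts with the arc $st$. So $\pi$ has weight at most $\rho^{-G_{st}}$. Equality is attained by a permutation with at most one nontrivial cycle. Since $\operatorname{per}W=\Theta(1)$, we get $P_{ia}=\Theta(\rho^{-G_{st}})$.

The differences of adjacent rows of $F$ have ranges $2,6,2$, and those of $G$ have ranges $4,4,4$. This gives $\epsilon_E$ and $\hat\epsilon$. Lemma 1 gives the lower bound on $\epsilon^*$.

For the upper bound, let $\phi(\pi)=\min_lP_{l,\pi(l)}$. The marginal matrix of the measure $\phi/n!$ is entrywise at most $P$. The difference is nonnegative with equal row and column sums, so it is a nonnegative combination of permutation matrices. Adding this combination to $\phi/n!$ gives a realization $\nu$ of $P$ with $\nu\ge\phi/n!$. Every realization also satisfies $\nu\le\phi$.

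Adjacent rows of $G$ differ entrywise by at most $2$. A protected exchange thus changes $\phi$, and hence $\nu$, by a factor $O(\rho^2)$. ∎

## IV. EntSwitch with Long Windows

In Theorem 3 the budget grows while $k$ is fixed. We now fix the budget and let $k$ grow, and show that the error in (4) vanishes.

### A. Pure Privacy

The next lemma regards each row in the window as a partial copy of row $j$, an idea taken from the clone analysis of shuffling [5]. It then compares two matchings by flipping alternating paths, as in the theory of monomer–dimer systems [6].

**Lemma 4.** *Let $W$ be positive, and let $C$ be a set of $m\ge2$ rows containing $i$ and $j$. If $d(W_l,W_j)\le\lambda$ for all $l\in C$, then for all $a,b$,*
$$\left|\ln\frac{r_a}{r_b}\right|\le\frac{2e^\lambda(e^\lambda-1)}{m}.$$

*Proof.* Scale the columns so that $y$ is the all-ones vector. Scale each row in $C$ so that its least entry is $1$. These rows then have entries in $[1,e^\lambda]$, and
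$$r_a=\mathbb E[x_{\pi(j)}\mid\pi(i)=a]\ge1.$$
It suffices to bound $|r_a-r_b|$ for $a\ne b$.

*Step 1: marking rows.* Draw $\pi$ conditioned on $\pi(i)=a$. Mark each $l\in C\setminus\{i\}$ independently with probability $1/W_{l,\pi(l)}\ge e^{-\lambda}$. Row $j$ is always marked. Deleting the edges of the marked rows leaves a partial matching $M$ between rows and columns. It has some number $h\ge1$ of free rows, and equally many free columns.

The possible matchings are those that contain the edge $ia$ and whose free rows lie in $C\setminus\{i\}$. The probability of $M$ is proportional to
$$h!\prod_{lc\in M}W'_{lc},$$
where $W'_{lc}=W_{lc}-1$ for $l\in C\setminus\{i\}$ and $W'_{lc}=W_{lc}$ otherwise. Given $M$, the free rows are assigned uniformly to the free columns. Hence $r_a=\mathbb E\,\bar x(M)$, where $\bar x(M)$ is the average of $x$ over the free columns.

*Step 2: flipping paths.* Independently draw $M'$ in the same way for $b$, with $h'$ free columns. Condition on $M\cap M'$ and $M\triangle M'$. The symmetric difference consists of alternating paths and cycles. One component contains both $ia$ and $ib$, and its division between $M$ and $M'$ is forced.

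Each other component can be divided in either of two ways. This choice affects the probability only through the factor $h!\,h'!$. Among these components:

- Cycles, and paths with two row endpoints, leave no column free.
- A path with two column endpoints leaves one free in $M$ and the other free in $M'$. Its two divisions are equally likely, independently of the other choices.
- A path with one column endpoint leaves it free in exactly one of the two matchings.

Let there be $N$ paths of the last kind. Let $\xi$ be the average of $x$ over their column endpoints, with $\xi=0$ if $N=0$. Suppose that $J$ of these endpoints are free in $M$. Then $h=g+J$ and $h'=g'+N-J$, where $g$ and $g'$ are fixed by the conditioning. Both are at least $1$, since row $j$ is free under every division. Moreover,
$$\Pr[J]\propto\binom NJ(g+J)!\,(g'+N-J)!,$$
and given $J$ the set of these endpoints is uniform.

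*Step 3: averaging.* Let $\alpha$ be the conditional expectation of the average of $x$ over the other $g$ free columns of $M$. Define $\alpha'$ likewise for $M'$. Then $\alpha$ and $\alpha'$ are averages of $g$ and $g'$ numbers in $[1,e^\lambda]$. The two lists agree except for at most one entry each, which comes from the forced component. Hence
$$|\alpha-\alpha'|\le\frac{e^\lambda-1}{\max(g,g')}.$$

The beta-binomial identity
$$\sum_J\binom NJ(g+J)!\,(g'+N-J)!=g!\,g'!\,\frac{(g+g'+N+1)!}{(g+g'+1)!}$$
can be applied also with $g-1$ in place of $g$, and with $g'-1$ in place of $g'$. It shows that, under the conditioning,
$$\mathbb E\frac gh=\mathbb E\frac{g'}{h'}=\frac{g+g'+1}{h+h'+1}.$$
Here $h+h'=g+g'+N$ is constant. Given $J$, the expectation of $\bar x(M)$ is $\xi+(\alpha-\xi)g/h$, and similarly for $M'$. The conditional expectation of $\bar x(M)-\bar x(M')$ is thus $(\alpha-\alpha')(g+g'+1)/(h+h'+1)$. Removing the conditioning,
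$$|r_a-r_b|\le3(e^\lambda-1)\,\mathbb E\frac1{h+h'+1}.$$

Finally, $h+h'+1$ stochastically dominates $3+\mathrm{Bin}(2m-4,e^{-\lambda})$, and hence $1+\mathrm{Bin}(2m-2,e^{-\lambda})$. The last expectation is therefore at most $e^\lambda/(2m-1)$. Since $3/(2m-1)\le2/m$, the lemma follows. ∎

**Theorem 4.** *If $\hat\epsilon(P)=\epsilon<\infty$, then $|\epsilon_E(P)-\epsilon|\le3\epsilon e^{3\epsilon}/k$.*

*Proof.* Each protected pair lies in a set $C$ of $k$ consecutive timestamps. By Theorem 1, Lemma 4 applies to $C$ with $\lambda=3\epsilon/2$. Now use (4) and $e^\lambda-1\le\lambda e^\lambda$. ∎

In the worst case, no other mechanism improves the leading term.

**Proposition 1.** *For every even $k$ and every $\epsilon>0$, there is a matrix $P$ with $\hat\epsilon(P)=\epsilon$ and $\epsilon^*(P)\ge\epsilon-2(1+e^{\epsilon/2})/k$.*

*Proof.* Let $n=k=2m$ and $\theta=e^{\epsilon/2}/(1+e^{\epsilon/2})$. Set $P_{ia}=\theta/m$ if $i$ and $a$ lie in the same half, and $P_{ia}=(1-\theta)/m$ otherwise. Then $\hat\epsilon(P)=\epsilon$.

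Take a realization with budget $\epsilon'$. Let $X$ count the values of the first half that stay in that half, so that $\mathbb EX=\theta m$. Exactly $X$ values also stay in the second half. Exchanging two staying values, one from each half, lowers $X$ by one. Counting these exchanges from both sides gives, for $1\le s\le m$,
$$s^2\Pr[X=s]\le e^{\epsilon'}(m-s+1)^2\Pr[X=s-1].$$
Dividing by $m-s+1$ and summing gives $\mathbb E[X^2/(m-X+1)]\le e^{\epsilon'}(1-\theta)m$. By the Cauchy–Schwarz inequality,
$$(\theta m)^2\le e^{\epsilon'}(1-\theta)m\,\big((1-\theta)m+1\big).$$
Hence $\epsilon'\ge\epsilon-\ln\big(1+\frac1{(1-\theta)m}\big)$, which implies the claim. ∎

### B. Approximate Privacy

**Theorem 5.** *For each $\epsilon\ge0$ there is a constant $K$, depending only on $\epsilon$, with the following property. If $P$ is nominally $(\epsilon,\delta)$-private and $\delta<1/8$, then EntSwitch satisfies $(\epsilon+\gamma,(1+e^\gamma)\delta)$-TLDP, where $\gamma=K(k^{-1/2}+\delta^{1/6})$.*

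*Proof.* By continuity we may assume that $W$ is positive and $\delta>0$. Fix a protected pair $i,j$. By (4) and Lemma 2(c),
$$H_{\epsilon+2\Delta}(\mu,\mu^{ij})\le\mathbb E\left(1-e^\epsilon\frac{q_{\pi(i)}p_{\pi(j)}}{p_{\pi(i)}q_{\pi(j)}}\right)_+\le(1+e^{2\Delta})H_\epsilon(p\otimes q,q\otimes p).$$
So it suffices to prove $2\Delta\le\gamma$. By Lemmas 1 and 3, every protected pair has $\Delta\le\epsilon/2+1$.

Let $m=\min(k,\lfloor\delta^{-1/3}\rfloor)\ge2$. Choose a set $C$ of $m$ rows that contains $i,j$ and lies within one window. Let $l,l'\in C$ and $a=\pi(l)$. Since $P_l$ and $P_{l'}$ are $(\epsilon,\delta)$-close,
$$\Pr[P_{la}>2e^\epsilon P_{l'a}]\le2\delta,\qquad\Pr[P_{l'a}>2e^\epsilon P_{la}]\le\delta.$$
Call a set $A$ of $m$ columns *good* if $P_{la}\le4e^{2\epsilon}P_{l'a}$ for all $l,l'\in C$ and $a\in A$. By a union bound, $\pi(C)$ is good with probability at least $1-3m^2\delta\ge1-3/m$.

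Let $Q_A$ and $\Delta_A$ be the quantities of Section III-B for the submatrix $W[C,A]$. Suppose that $A$ is good. By (4), any two rows of this submatrix are at distance at most
$$2\ln(4e^{2\epsilon})+\epsilon+2\le5\epsilon+5=:\lambda.$$
Multiplying the two sums in Lemma 2(b) shows that $\operatorname{sech}^2\Delta_A\ge\min r/\max r$, where $r$ is computed in the submatrix. Lemma 4 then gives $\operatorname{sech}\Delta_A\ge1-e^{2\lambda}/m$.

Expanding the permanent along $C$ gives $Q=\sum_Aw_AQ_A$, where $w_A$ is the permanent of the complementary submatrix. Also $\Pr[\pi(C)=A]=w_AQ_A(x,y)/Q(x,y)$. By the Cauchy–Schwarz inequality,
$$\operatorname{sech}\Delta\ge\frac{\sum_Aw_A\sqrt{Q_A(x,x)Q_A(y,y)}}{Q(x,y)}=\mathbb E\operatorname{sech}\Delta_{\pi(C)}\ge1-\frac{3+e^{2\lambda}}m.$$
Therefore
$$\Delta^2/2\le\cosh\Delta-1\le\cosh(\epsilon/2+1)\,\frac{3+e^{2\lambda}}m.$$
Since $1/m\le1/k+2\delta^{1/3}$, the theorem follows. ∎

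## V. Utility Analysis and Implementation

### A. Near-Optimal Release for Any Cost

Let $c_{ia}\in[0,1]$ be the cost of releasing $S_i$ at timestamp $a$. One example is the normalized misalignment $|i-a|/n$. Others may weight timestamps differently, or penalize late release more than early release.

Let $\mathrm{OPT}$ be the least expected total cost of an $(\epsilon,\delta)$-TLDP mechanism. Its definition involves $n!$ variables. Consider instead the program

$$\min\sum_{i,a}c_{ia}P_{ia}\quad\text{over doubly stochastic }P\text{ with }H_\epsilon(P_i,P_j)\le\delta\text{ whenever }0<|i-j|<k. \tag{5}$$

With one auxiliary variable per positive part, (5) is a linear program of polynomial size.

**Corollary 1.** *EntSwitch for a solution of (5) satisfies $(3\epsilon,6\delta)$-TLDP and has cost at most $\mathrm{OPT}$. For $0<\delta<1$, there is a $(3\epsilon,7\delta)$-TLDP mechanism with cost at most $\mathrm{OPT}+\delta$ that runs in time polynomial in $n$, $e^\epsilon$ and $1/\delta$.*

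*Proof.* The first statement follows from Lemma 1 and Theorem 2.

For the second we use the sampler of Jerrum, Sinclair and Vigoda [7]. It draws from (3) to total variation error $\eta$, in time polynomial in the size of $W$ and $\ln(1/\eta)$. Take $\eta=\delta/(24ne^{3\epsilon})$.

Let $P$ solve (5). Write $W_{ia}=e^{V_{ia}}$ and let $P(V)$ be the resulting allocating matrix. The function
$$f(V)=\ln\operatorname{per}W-\langle V,P\rangle$$
is nonnegative, with $f(0)=\ln n!$ and gradient $P(V)-P$. Its Hessian is the covariance of a permutation matrix, so it has norm at most $n$.

Estimate the gradient by sampling, to Euclidean error $\eta/4$. While the estimate has norm above $3\eta/4$, take a descent step with step size $1/n$. Each step lowers $f$ by at least $3\eta^2/(32n)$. After polynomially many steps we therefore have $\|P(V)-P\|_2\le\eta$, and the entries of $V$ are polynomially bounded. Use enough samples that some estimate fails with probability at most $\eta$.

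The protected rows of $P(V)$ are $(\epsilon,\delta+\delta/12)$-close. By Theorem 2, the distribution (3) then satisfies $(3\epsilon,6.5\delta)$-TLDP. Estimation failure and the final sampling add at most $2\eta(1+e^{3\epsilon})\le\delta/2$ to the second parameter. The cost exceeds the value of (5) by at most $3n\eta\le\delta$. ∎

Letting the permutation depend on the values does not lower the worst-case cost. To see this, run such a mechanism on a uniformly random ordering of $n$ distinct values. Exchanges preserve this input distribution, so the resulting distribution of $\pi$ inherits the TLDP guarantee. Its cost is at most the worst-case cost of the original mechanism.

### B. Online Release by Stateful Switches

**Corollary 2.** *Let $P$ be a doubly stochastic matrix indexed by the positive integers, with $P_{ia}=0$ for $|i-a|>L$. Suppose its protected rows are $(\epsilon,\delta)$-close. Then $P$ is realized by a $(3\epsilon,6\delta)$-TLDP mechanism for infinite series. At timestamp $a$, the mechanism performs one switch within $\{a,\dots,a+L\}$. Its distribution depends only on $a$ and on which of the indices $a-L,\dots,a+L$ are unreleased.*

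*Proof.* Take the leading $n\times n$ submatrix of $P$. Mass is missing only from its last $L$ rows and last $L$ columns, and the two missing totals are equal. Restore this mass inside the last $L\times L$ corner, and run Algorithm 1 on the resulting matrix.

At timestamp $a$, all indices below $a-L$ have been released and none above $a+L$ has. So there are finitely many states at each timestamp. The unreleased values with index at most $a+L$ occupy exactly the positions $a,\dots,a+L$, so the switch stays in this window.

Choose a subsequence of $n$ along which all transition probabilities converge. The limit realizes $P$. By Theorem 2, it satisfies the privacy inequality for events that depend on finitely many coordinates of $\pi$. By approximation, it does so for all events. ∎

For example, any symmetric distribution $\mathcal P$ on $\{-L,\dots,L\}$ gives a doubly stochastic matrix $P_{ia}=\mathcal P_{a-i}+\mathcal P_{a+i-1}$. This equals $\mathcal P_{a-i}$ for $i>L$. Thus the "ideal" distribution of [2], regarded there as unattainable in practice, is realized exactly by stateful switches after the first $k-1$ values.

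Two cautions apply. The number of states is exponential in $L$. Also, when $L=k-1$, Lemma 1 forces $\delta\ge\sum_{s<0}\mathcal P_s$ for every realization, since the value at $i+k-1$ is never released before timestamp $i$. A small $\delta$ in the sense of Definition 1 then requires a wider allocating distribution.

## VI. Related Work

**Privacy by reordering.** TLDP was introduced in [1]. The switch operation, the allocating probabilities and formula (1) are from [2], the closest work to ours. Meehan et al. [8] protect the order of a sequence by sampling from a Mallows model. These works each analyze particular mechanisms. We know of no earlier result on the privacy attainable with prescribed allocating probabilities.

**Exponential mechanisms.** Distribution (3) is an exponential mechanism [9], and $d$ measures privacy loss as in the bounded-range analysis of Durfee and Rogers [10]. Recent work on private matching [11] likewise derives privacy from bounds on the scores. Our hypotheses concern only the marginals, and the bound on the scores is what has to be proved. Maximum-entropy distributions with given marginals, and their computation from counting oracles, are studied in [4].

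**Permanents and random permutations.** Mukherjee [12] proves that finitely many coordinates of a random permutation are asymptotically independent, assuming equicontinuity and a continuous positive limiting density. McCullagh [13] gives an asymptotic formula for permanents of doubly stochastic matrices with bounded moments and a spectral gap; see also [14]. Theorems 1 and 2 hold at every size and need no such assumptions. Theorems 4 and 5 need no smoothness and allow $n/k$ to be arbitrarily large.

The consequences of (2) used in Lemma 2 are familiar facts about forms of Lorentzian signature; see [15] for inequalities of this kind. What is new here is their use to compare weights with marginals.

## VII. Conclusion

We have shown that the allocating probabilities determine, up to absolute constants, the best privacy that a reordering mechanism with those probabilities can have. The maximum-entropy realization attains this privacy up to the same constants. Its budget is at most $3/2$ times the value given by the formula of [2], and the formula becomes exact for it as the window grows.

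One question remains open. The constant $3/2$ is sharp for EntSwitch, but for the best realization we have only shown that the supremum of $\epsilon^*(P)/\hat\epsilon(P)$ lies between $1$ and $3/2$. We do not know whether some other mechanism always meets the nominal budget exactly.
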